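# Minimax Rates for Event-Free Survival When the Intermittently Assessed Nonfatal Event Is Reversible

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-free survival (EFS) is the time to a first nonfatal event or death. For left-truncated data in which the nonfatal event is assessed only at visits, Lu et al. (2026) estimate the restricted mean of EFS at rate $n^{-1/2}$ and the EFS probability at rate $n^{-2/5}$. Their nonfatal event is permanent. We determine what is possible when it can resolve, so that an episode may pass unseen between visits. We assume bounded transition intensities and a study design independent of the disease process, but no Markov property.

With Poisson visits and at most $J$ episodes per person, the minimax root mean squared error for either quantity is at least of order $n^{-1/4}(\log n)^{(2J-3)/4}$, even with unlimited death-only data. With no limit on the number of episodes, it is at least $n^{-1/4}\exp\{c(\log n)^{2/5}\}$. If enough participants enter early and can be followed to the horizon, one estimator attains all these rates, the last up to the value of $c$. For finite $J$, the best rate over all schedules with a bounded number of visits is $n^{-1/2}(\log n)^J$, and $3J$ visits attain it in an uncensored incident cohort.

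## 1 Introduction

Many cohort studies record death exactly but assess a nonfatal event only at visits. The composite endpoint is then subject to component-wise censoring. Building on Sun, Huang, and Wang (2017), Eaton et al. (2022) estimated the EFS probability by multiplying an estimator of overall survival by a kernel estimator of the event-free proportion among survivors. Lu et al. (2026) extended this method to left truncation and to supplemental participants followed for death only. Their theorems give the rate $n^{-1/2}$ for the event-free restricted mean survival time (EF-RMST) and, with the best bandwidth, $n^{-2/5}$ for the EFS probability.

Lu et al. also suggest extending the method to models with reversible transitions, where it estimates the probability of occupying each state. Such models are needed for conditions like paroxysmal atrial fibrillation or transient infection. For these conditions, however, a negative assessment does not show that a participant has never had the event. EFS is then a first-passage probability, and it is unclear how much of the theory can be retained.

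Reversible processes observed at visits are commonly analyzed with parametric Markov models (Kalbfleisch and Lawless, 1985). The nonparametric Markov estimator of Gomon and Putter (2024) excludes returns to an earlier state. Kumar et al. (2022) recover first-passage distributions from detection times under intermittent sensing. For a permanent event, closely spaced assessments are known to improve the pointwise rate by a logarithmic factor (Birgé, 1999; Groeneboom and Ketelaars, 2011). We know of no earlier minimax result for the time to a first episode of a non-Markov reversible process observed at visits.

In this paper, we give matching lower and upper bounds for this problem under bounded intensities and independent designs. Under Poisson visits, the second simulation scenario of Lu et al., both exponents $1/2$ and $2/5$ fall to $1/4$, and each additional permitted episode costs a factor $(\log n)^{1/2}$. The upper bound needs some early entrants with long follow-up, but it allows a purely prevalent cohort. Under their first scenario, with visits near yearly anniversaries, EFS is not identified. We also show that no independent schedule with a bounded mean number of visits restores the uniform rate $n^{-1/2}$.

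## 2 Methods

### 2.1 Event times and visit schedule

Time runs from the index event to a horizon $\tau$. In the population, let $D^0$ be the time of death, $L^0\in[0,\tau)$ the entry time, and $C_{\rm res}$ the time from entry to censoring. Let $Z^0(s)=1$ during an episode of the nonfatal condition and $Z^0(s)=0$ otherwise. The path is right-continuous, starts at $0$, and is constant after death. An *onset* is a transition from $0$ to $1$.

The targets are
$$p(t)=P\{D^0\ge t,\ Z^0(s)=0\text{ for all }s\le t\},\qquad \mu(t)=\int_0^t p(u)\,du .$$
Write $p(t)=S(t)r(t)$, where $S(t)=P(D^0\ge t)$ and $r(t)$ is the probability of no onset by $t$ given $D^0\ge t$.

Fix $M>0$. For $J\in\{1,2,\dots,\infty\}$, let $\mathcal P_J$ contain all laws of $(Z^0,D^0)$ such that:

- there are at most $J$ onsets in $[0,\tau]$;
- given the full history of $(Z^0,D^0)$, the intensity of a transition of $Z^0$ and the intensity of death are each at most $M$.

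Participants are sampled conditionally on $D^0>L^0$, and the superscript is dropped for sampled variables. We observe $L$, $X=\min(D,L+C_{\rm res},\tau)$, and whether death occurs at $X$. Each participant has a finite set $V\subset[0,\tau]$ of potential visit times. We observe those in $[L,X]$ and the value of $Z$ at each.

The Appendix states three conditions: an independent design (A1), Poisson visits (A2), and enough early entrants who can be followed to $\tau$ (A3).

### 2.2 An expansion of the event-free probability

Rescale time so that $\tau=1$, and fix $u\in(0,1]$. Let $P_u$ and $E_u$ refer to the law of the path given $D^0\ge u$. Let $N(I)$ count the onsets in $I$, and put $N=N([0,u))$. We start from
$$1\{N=0\}=1+\sum_{j\ge1}(-1)^j\binom Nj. \tag{1}$$

First we separate the onsets by a Whitney decomposition. A *dyadic interval* is a half-open interval obtained from $[0,u)$ by zero or more halvings. The left and right halves of $Q$ are $Q^-$ and $Q^+$. Given $0=A_0<A_1<\dots<A_j<u$, let $Q_l$ be the smallest dyadic interval containing $A_l$ and $A_{l+1}$, for $0\le l<j$.

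The tuples that produce given intervals $Q_0,\dots,Q_{j-1}$ form a *box* $I_1\times\dots\times I_j$, where
$$I_l=Q_{l-1}^+\cap Q_l^-\quad(l<j),\qquad I_j=Q_{j-1}^+ .$$
The *blocks* $I_l$ are disjoint and ordered, and each is a half of $Q_{l-1}$ or of $Q_l$. The boxes partition the ordered tuples, so
$$\binom Nj=\sum_{\text{boxes}}\ \prod_{l=1}^jN(I_l). \tag{2}$$

Next we expand each count. At *level* $k$, divide a block $I$ into $2^k$ cells of length $h=2^{-k}|I|$. Let $z_a$ be the average of the path over cell $a$, and put
$$U_{ab}=(1-z_a)z_b,\qquad B_{abc}=U_{ab}+U_{bc}-U_{ac}\qquad(a<b<c).$$
Suppose one time is drawn uniformly and independently from each cell. Then $U_{ab}$ is the probability of the results $01$, and $B_{abc}$ is the probability that the results *alternate*, meaning $010$ or $101$. Define a *pair term* and a *triple term* by
$$F^{\rm p}_k(I)=\tfrac12\big(U_{1,2}+U_{2^k-1,2^k}\big)\qquad(k\ge1),$$
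$$F^{\rm t}_k(I)=\tfrac14\sum_{a=1,3,\dots,2^k-3}\big(2B_{a,a+1,a+2}+B_{a+1,a+2,a+3}+B_{a,a+2,a+3}\big)\qquad(k\ge2).$$
Lemma 3 shows that these nonnegative terms sum to $N(I)$.

An *index* $\gamma$ of order $j$ consists of a box, a set $\mathcal T\subset\{1,\dots,j\}$ of triple blocks, and a level $k_l$ for each block. The other blocks are pair blocks. Let $f_\gamma$ be the product of the corresponding terms. Then
$$r(u)=1+\sum_\gamma(-1)^jE_uf_\gamma . \tag{3}$$

### 2.3 Proposed estimators

Let $\mathbf s=(s_1<\dots<s_q)$ denote visit times and $\mathbf y\in\{0,1\}^q$ their results. Call $K(\mathbf s,\mathbf y)$ a *kernel* for a path functional $f$ if
$$f(Z)=\sum_{q\ge1}\int K\{\mathbf s,Z(\mathbf s)\}\,d\mathbf s .$$

**Pair terms.** In blocks $l\ge2$, represent $U_{ab}$ by $h^{-2}1\{s_1\in\text{cell }a,\ s_2\in\text{cell }b,\ \mathbf y=01\}$. In the first block, write $U_{ab}=z_b-z_a+z_a(1-z_b)$ and represent each summand in the same direct way. These three kernels all begin with a positive result. Early positive results are rare, which offsets the small early risk set.

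**Triple terms.** At level $2$, represent $B_{abc}$ directly. At level $k\ge3$, let $G$ be the union of the four cells in one summand of $F_k^{\rm t}$. Let $\varphi$ be the probability density on $I\setminus G$ proportional to $1/\{h+\operatorname{dist}(x,G)\}$.

Draw independent times uniformly from cells $a$ and $b$, and a third from $\varphi$. Let $B^*_{ab}$ be the probability that their results alternate in time order. Lemma 3 gives
$$B_{abc}=B^*_{ab}+B^*_{bc}-B^*_{ac}. \tag{4}$$
Represent each $B^*$ by the density of its three ordered times, multiplied by $1\{\mathbf y\text{ alternates}\}$. Only two of the three visits now need to be close together. The inverse-distance weighting exploits the same effect as the logarithmic gain in Birgé (1999).

The kernel $K_\gamma$ for $f_\gamma$ is the product of the block kernels, each evaluated at the times in its block. It is zero if a time lies outside the blocks or a block contains no time.

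To truncate (3), put $h_l=2^{-k_l}|I_l|$ and $\iota=1\{1\in\mathcal T\}$. Let $\mathcal E$ contain those $l$ for which blocks $l$ and $l+1$ are both pair blocks. Define
$$\beta_\gamma=\prod_{l\in\mathcal T}|I_l|h_l\prod_{l\notin\mathcal T}h_l\prod_{l\in\mathcal E}|Q_l|,\qquad
v_\gamma=|Q_0|^{-\iota}\prod_{l\in\mathcal T}\frac{|I_l|}{k_lh_l^2}\prod_{l\notin\mathcal T}\frac1{h_l}.$$
These measure the bias from omitting a term and the variance from estimating it. *Retain* $\gamma$ if $\beta_\gamma/v_\gamma\ge\epsilon_j^3$, where
$$\epsilon_j=(nW_j)^{-1/4},\qquad W_j=\min\big[(\log n)^{2j/3-1},\ \exp\{(\log n)^{2/5}\}\big].$$
This is a sparse-grid selection rule (Smolyak, 1963; Haji-Ali, Nobile, and Tempone, 2016). Set $K=\sum_{\gamma\text{ retained}}(-1)^jK_\gamma$, which is a finite sum (see Lemma 5).

Call participant $i$ at risk if $L_i<u\le X_i$. For such a participant, let $q_i$, $\mathbf s_i$ and $\mathbf y_i$ be the number, times and results of the visits in $(L_i,u)$. Let $R_q(s)$ count the participants at risk with $L_i<s$ and $q_i=q$. Define
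$$\tilde r(u)=1+\sum_{i\text{ at risk},\ q_i\ge1}\frac{(u-L_i)^{q_i}}{q_i!}\,\frac{K(\mathbf s_i,\mathbf y_i)}{R_{q_i}(s_{i1})}.$$
Let $\hat r(u)$ be the nearest point of $[0,1]$ to $\tilde r(u)$. With $\hat S$ the product-limit estimator for left-truncated, right-censored deaths, the proposed estimators are
$$\hat p(u)=\hat S(u)\hat r(u),\qquad \hat\mu(t)=\int_0^t\hat p(u)\,du. \tag{5}$$
They require no knowledge of $J$, $M$, the visit rate, or the entry and censoring distributions.

## 3 Large Sample Properties

Fix $t\in(0,\tau]$, and let $\theta$ be either $p(t)$ or $\mu(t)$. For a given design, define
$$\mathcal R_n(J)=\inf_{\hat\theta}\ \sup_{\mathcal P_J}\ \{E(\hat\theta-\theta)^2\}^{1/2}.$$
The infimum includes estimators that know the design. All bounds hold for sufficiently large $n$, with positive constants that do not depend on $n$.

**Theorem 1.** *Under (A1) and (A2),*
$$\mathcal R_n(J)\ge c\,n^{-1/4}(\log n)^{(2J-3)/4}\quad(J<\infty),\qquad
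\mathcal R_n(\infty)\ge n^{-1/4}\exp\{c(\log n)^{2/5}\}.$$
*The bounds remain valid if $D^0$ has any fixed, known law with hazard at most $M$, and hence with any amount of supplemental death-only data.*

**Theorem 2.** *Under (A1) to (A3), the estimators (5) satisfy*
$$\sup_{\mathcal P_J}\{E(\hat\theta-\theta)^2\}^{1/2}\le
\begin{cases}C\,n^{-1/4}(\log n)^{(2J-3)/4},&J<\infty,\\[2pt] n^{-1/4}\exp\{C(\log n)^{2/5}\},&J=\infty.\end{cases}$$

For example, under (A1) to (A3), a single episode that may resolve gives the minimax rate $(n\log n)^{-1/4}$. The next theorem shows how much of the loss can be removed by choosing the schedule.

**Theorem 3.** *Let $J<\infty$, and allow the design to depend on $n$.*

*(i) If (A1) holds and the number of potential visits has $J$th moment at most a fixed $m_0$, then $\mathcal R_n(J)\ge c\,n^{-1/2}(\log n)^J$.*

*(ii) In an incident cohort with no censoring before $\tau$, some randomized schedule satisfying (A1), with at most $3J$ visits per participant, has $\mathcal R_n(J)\le C\,n^{-1/2}(\log n)^J$.*

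Since every class contains $\mathcal P_1$, a bounded mean number of visits already rules out the uniform rate $n^{-1/2}$. The proofs are in Appendix B.

## 4 Examples

All the lower bounds use one operation. Take a person with one episode and a person with none. Cut the episode in two and give one piece to each person. The number of people in an episode is unchanged at every time, but one fewer person is event-free. The visits can reveal the change only if they fall in both pieces.

The populations we compare therefore have identical death distributions and identical state occupation probabilities. The same operation gives two further results.

**Proposition 1.** *Under (A1), neither $p(t)$ nor $\mu(t)$ is identified in $\mathcal P_J$ in either of these cases:*

*(a) a participant's visits are always at least $d_0>0$ apart;*

*(b) $J\ge2$ and $C_{\rm res}\le t_0$ almost surely, for some $t_0<t$.*

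Case (a) includes visits within 90 days of yearly anniversaries. Case (b) shows that staggered entry cannot replace long individual follow-up when the event is reversible.

**Proposition 2.** *Fix an integer $d\ge1$. Restrict $\mathcal P_\infty$ to paths obtained by stopping a latent path at an independent death time. Require that, for every $m$, the density of the latent transition times on the event of exactly $m$ transitions has partial derivatives of orders $1,\dots,d$ bounded by a given positive constant. Under (A1) and (A2), the minimax risk over this subclass is at least $c_an^{-a}$ for every $a>1/4$.*

Thus no finite degree of smoothness of this kind improves the exponent $1/4$ when the number of episodes is unrestricted.

## 5 Discussion

These results do not conflict with those of Lu et al., or with the use of their method for state occupation probabilities. They show that their rates for EFS itself depend on the permanence of the nonfatal event. Without permanence, death-only data do not improve the minimax rate, whereas planned clusters of visits remove all but a logarithmic loss for finite $J$.

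The estimators were constructed to establish rates. Their constants are large, and we have not assessed them in finite samples. The schedule in Theorem 3 uses error-free assessments that can be very close together. We have not determined the constant in the exponent for $J=\infty$, and schedules that react to earlier results are not covered.

## Appendix A: Regularity Conditions

**(A1)** The $n$ participants are independent draws from the population conditional on $D^0>L^0$. The design variables are jointly independent of $(Z^0,D^0)$. They consist of $L^0$, $C_{\rm res}$, $V$, and any recorded randomization used to generate $V$.

**(A2)** $V$ is a homogeneous Poisson process of fixed rate $\lambda>0$, independent of $(L^0,C_{\rm res})$.

**(A3)** For some $c_0>0$ and all $0<s\le\tau$,
$$P(L^0\le s,\ L^0+C_{\rm res}\ge\tau)\ge c_0s .$$

Condition (A3) holds if a positive fraction of participants enter at time zero and can be followed to $\tau$. It also holds in a purely prevalent cohort with $C_{\rm res}\ge\tau$ and an entry density bounded below near zero.

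## Appendix B: Proofs

Throughout, $\tau=1$. Constants $c,C>0$ may change between occurrences and do not depend on $n$, $j$ or $u$. Constants $C_j$ may depend on $j$.

We twice use the following inequality. For nonnegative $x_{\mathbf k}$ indexed by a subset of $\mathbb Z^j$,
$$\sum_{\mathbf k,\mathbf k'}\sqrt{x_{\mathbf k}x_{\mathbf k'}}\prod_{l=1}^j2^{-|k_l-k'_l|/2}\le6^j\sum_{\mathbf k}x_{\mathbf k}. \tag{6}$$
It follows from $2\sqrt{xx'}\le x+x'$ and $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$.

### B.1 Proof for Theorem 1

Take a finite $j\le J$, and partition $[0,t/2)$ into $j$ *windows* of length $b=t/(2j)$. Identify one window with $[0,b)$. Let $\emptyset$ denote the path with no episode, and let an interval denote the path with that single episode. Let $\nu$ be the unit mass at $\emptyset$ plus Lebesgue measure on the endpoints of a single episode in the window.

For $k\ge0$ and $h=h_k=2^{-k}b/18$, define the signed measure
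$$\sigma_k=\frac1h\int_{b/3}^{2b/3}\!\int_h^{2h}\!\int_h^{2h}\Big(\delta_\emptyset+\delta_{[\xi-x,\xi+x')}-\delta_{[\xi-x,\xi)}-\delta_{[\xi,\xi+x')}\Big)\,dx\,dx'\,d\xi. \tag{7}$$
Given $V$, write $\sigma[\mathbf y]$ for the mass of the paths whose results on $V$ are $\mathbf y$. Three properties follow from (7).

**(P1)** $\sigma_k$ has total mass zero and mass $bh/3$ at $\emptyset$. Its density on single episodes is at most $2$ in absolute value. This density is supported on episodes within $[2b/9,7b/9]$ with length in $(h,4h)$. Consequently $\sum_k|\sigma_k|\le4\nu$.

**(P2)** The integrand gives mass zero to every $\mathbf y$ unless both $[\xi-x,\xi)$ and $[\xi,\xi+x')$ contain a visit. Its mass on the all-negative result $\mathbf 0$ is the indicator that both do.

**(P3)** The integrand gives mass $1\{\xi\le u\}$ to the event of no onset by $u$.

Regard products over the windows as measures on paths that vanish outside the windows. For one window, define
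$$\langle\sigma,\sigma'\rangle=\sum_{\mathbf y:\,\nu[\mathbf y]>0}\frac{\sigma[\mathbf y]\sigma'[\mathbf y]}{\nu[\mathbf y]},\qquad \|\sigma\|^2=\langle\sigma,\sigma\rangle .$$
For all windows together, use $\nu^{\otimes j}$ in place of $\nu$. Given $V$, inner products of product measures factor over the windows. Put $c_1=e^{-M/2}\min(1,M^2/4)$.

**Lemma 1.** *Assume (A1). Let $\sigma$ be a finite nonnegative combination of products $\sigma_{k_1}\otimes\dots\otimes\sigma_{k_j}$. If*
$$|\sigma|\le\tfrac13c_1^j\nu^{\otimes j}\qquad\text{and}\qquad E\|\sigma\|^2\le c_1^j/n,$$
*then $\mathcal R_n(J)\ge c\,\sigma(\emptyset)$, even with a known death law.*

*Proof.* We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Under $P_0$, let a latent path start at $0$ and switch at rate $M/2$ until it has made $2J$ transitions. A path with $m\le j$ completed episodes and no other transitions has density at least $(M/2)^{2m}e^{-M/2}$. Hence $P_0\ge c_1^j\nu^{\otimes j}$. It follows that $P_1=P_0+\sigma$ is a probability law with $2/3\le dP_1/dP_0\le4/3$.

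The hazard of the next transition at $s$ is a ratio. Its numerator is the joint density of the previous transitions and a next transition at $s$. Its denominator is the density of the previous transitions with no further transition by $s$. Passing from $P_0$ to $P_1$ multiplies each by a number in $[2/3,4/3]$. The hazard under $P_1$ is therefore at most $M$. Stopping the latent path at an independent death time with the fixed law gives two members of $\mathcal P_J$.

Reveal the design variables, the death time, and the latent path at every potential visit. This can only add information. After sampling, the latent path is still independent of the design variables and death time, whose joint law is the same in both populations. The chi-squared divergence for one participant is thus
$$E\sum_{\mathbf y}\frac{\sigma[\mathbf y]^2}{P_0[\mathbf y]}\le c_1^{-j}E\|\sigma\|^2\le\frac1n .$$
For $n$ participants, the total variation distance is at most $\frac12\sqrt{e-1}<\frac23$. So under one of the two laws, any estimator errs by at least half the difference in $\theta$ with probability at least $1/6$.

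By (P3), $p_1(u)\ge p_0(u)$ for all $u$. For $u\ge t/2$, the difference is $S(u)\sigma(\emptyset)\ge e^{-M}\sigma(\emptyset)$. Both targets therefore differ by at least $(t/2)e^{-M}\sigma(\emptyset)$. ∎

**Lemma 2.** *Under (A1) and (A2), with $x_k=h_k^4(1+bk)$,*
$$E|\langle\sigma_k,\sigma_{k'}\rangle|\le C\,2^{-|k-k'|}\sqrt{x_kx_{k'}} .$$

*Proof.* Let $k\ge k'$, $h=h_k$ and $h'=h_{k'}$. It suffices to obtain the bound $Ch^3h'(1+bk')$.

For the all-negative result, $\nu[\mathbf 0]\ge1$. By (P2), $\sigma_k[\mathbf 0]\ge0$, $E\sigma_k[\mathbf 0]\le(bh/3)(2\lambda h)^2$ and $0\le\sigma_{k'}[\mathbf 0]\le bh'/3$. This result contributes at most $Ch^3h'$.

Every other relevant result has one run of positive visits, from $s$ to $s'\ge s$. Let $g$ be the distance from $s$ back to the previous visit, and $g'$ the distance from $s'$ to the next. Use the end of the window if there is no such visit. Then $\nu[\mathbf y]=gg'$, and (P1) gives $|\sigma_k[\mathbf y]|\le2\min(g,4h)\min(g',4h)$. Therefore
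$$\frac{|\sigma_k[\mathbf y]\sigma_{k'}[\mathbf y]|}{\nu[\mathbf y]}\le C\psi(g)\psi(g'),\qquad \psi(g)=h\min(1,h'/g).$$
The left side vanishes unless $s,s'\in[2b/9,7b/9]$ and $s'-s<4h$. If $s=s'$, then by (P2) it also vanishes unless $\min(g,g')<4h$.

By the Mecke formula (Last and Penrose, 2017, Chapter 4), expected sums over visits or pairs of visits are integrals against $\lambda\,ds$ or $\lambda^2\,ds\,ds'$, with the remaining visits again Poisson. In these integrals $g$ and $g'$ are independent. Each has a density at most $\lambda$ together with an atom at a value of at least $2b/9$. Hence, for either gap,
$$E\psi(g)\le\lambda hh'\{1+\log(b/h')\}+\frac{9hh'}{2b}\le\bar\psi:=\frac{Chh'(1+bk')}b,$$
$$E[\psi(g)1\{g<4h\}]\le4\lambda h^2 .$$
Runs with $s=s'$ contribute at most $Cbh^2\bar\psi$. Runs with $s<s'$ range over an area of at most $4bh$. Since $\psi\le h$, they also contribute at most $Cbh^2\bar\psi$. ∎

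To finish the proof, take $j\le(\log n)^{2/5}$ and
$$\sigma=\tfrac13(c_1/4)^j\sum_{k_1+\dots+k_j=\kappa}\sigma_{k_1}\otimes\dots\otimes\sigma_{k_j}.$$
By (P1), the first condition of Lemma 1 holds. The sum has $T=\binom{\kappa+j-1}{j-1}$ terms, each with $\prod_lh_{k_l}=H=(b/18)^j2^{-\kappa}$.

Visits in different windows are independent. Lemma 2, inequality (6) and the arithmetic–geometric mean inequality give
$$E\|\sigma\|^2\le c_1^j\,\Xi(\kappa),\qquad \Xi(\kappa)=C_2^j\,TH^4(1+b\kappa/j)^j,$$
for a constant $C_2\ge1$. Choose the smallest $\kappa\ge0$ with $\Xi(\kappa)\le1/n$.

Since $H^4\le\Xi(\kappa)\le(2C_2)^j4^{-\kappa}$, this choice satisfies $\kappa\asymp\log n$, uniformly over the permitted $j$. Minimality gives $\Xi(\kappa)\ge\Xi(\kappa-1)/16>1/(16n)$. Also $T\ge(\kappa/j)^{j-1}$, and $1+b\kappa/j\le2\kappa/j^2$ for large $n$. Thus
$$\sigma(\emptyset)=\tfrac13(c_1/4)^j\,T\,(b/3)^jH\ \ge\ c^j\,n^{-1/4}\,\kappa^{(2j-3)/4}\,j^{-5j/4}.$$

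For finite $J$, take $j=J$. For $J=\infty$, write the last bound as $n^{-1/4}\kappa^{-3/4}(c\kappa^{1/2}j^{-5/4})^j$. Take $j=\lfloor c'(\log n)^{2/5}\rfloor$, with $c'$ small enough that the quantity in parentheses is at least $e$. Lemma 1 gives both claims. ∎

### B.2 Proof for Theorem 2

Put $(s_0,y_0)=(0,0)$ and
$$\pi(\mathbf s,\mathbf y)=\prod_{m:\,y_m\ne y_{m-1}}(s_m-s_{m-1}).$$
Each change of result requires a transition in the intervening interval. Given the past, this has probability at most $M$ times the interval's length. Since $S(u)\ge e^{-M}$, successive conditioning gives
$$P_u\{Z(\mathbf s)=\mathbf y\}\le C^q\,\pi(\mathbf s,\mathbf y). \tag{8}$$

**Lemma 3.** *Identities (3) and (4) hold, and $E_uf_\gamma\le C^j\beta_\gamma$.*

*Proof.* Let $N_k=\sum_aU_{a,a+1}$ at level $k$, with $N_0=0$. Almost surely there are finitely many transitions and none is at a dyadic endpoint. For large $k$, the transitions in $I$ are several cells from one another and from the ends of $I$. Each onset then contributes exactly $1$ to $N_k$, and each recovery contributes $0$. Thus $N_k=N(I)$ eventually.

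Label the four level-$k$ cells in two adjacent level-$(k-1)$ cells by $1,2,3,4$. The corresponding term of $N_{k-1}$ is
$$\tfrac14(U_{13}+U_{14}+U_{23}+U_{24})=U_{23}+\tfrac12(U_{12}+U_{34})-\tfrac14(2B_{123}+B_{234}+B_{134}).$$
Summing gives $N_k-N_{k-1}=F_k^{\rm p}+F_k^{\rm t}$ for $k\ge2$, and $N_1=F_1^{\rm p}$. With (1) and (2), this proves (3). The series converges absolutely because $\sum_\gamma f_\gamma=2^N-1$, and a count with bounded intensity is stochastically dominated by a Poisson variable.

For three ordered times with results $y,y',y''$, the indicator of alternation is
$$\tfrac12\big(|y-y'|+|y'-y''|-|y-y''|\big).$$
Substitute this into the three terms on the right of (4), using a common auxiliary time. That time precedes or follows all three cells. In either case, the terms involving its result cancel, leaving $B_{abc}$.

For the bound on $E_uf_\gamma$, use the original definitions of the terms and apply (8).

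- A triple block has total weight less than $2^{k_l}$ and two changes within distance $4h_l$. It contributes $C|I_l|h_l$.
- A pair block has weight $1$ and one change within distance $2h_l$. It contributes $Ch_l$.
- For $l\in\mathcal E$, there is a further change from $1$ to $0$ between blocks $l$ and $l+1$. Both blocks lie in $Q_l$, so this contributes $C|Q_l|$. ∎

**Lemma 4.** *Let $\bar r=1+\sum_{\gamma\text{ retained}}(-1)^jE_uf_\gamma$. Then*
$$E\{\tilde r(u)-\bar r\}^2\le\frac1n\sum_{\gamma\text{ retained},\ j\le J}C^jv_\gamma .$$

*Proof.* A nonzero value of $K_\gamma\{\mathbf s,Z(\mathbf s)\}$ requires an onset before the end of $I_1$ and one in each later block. We may therefore delete all indices with $j>J$.

*Step 1: reduction to an integral.* Condition on the entry times, on who is at risk, and on the counts $q_i$. The participants at risk are then independent. Their visits are uniform order statistics on $(L_i,u)$, independent of paths with law $P_u$.

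The conditional variance of $\tilde r(u)$ is at most
$$\sum_q\frac{u^q}{q!}\int E_u\big[K\{\mathbf s,Z(\mathbf s)\}^2\big]\frac{1\{R_q(s_1)>0\}}{R_q(s_1)}\,d\mathbf s .$$
The conditional mean differs from $\bar r$ by $-\sum_q\int E_u[K]\,1\{R_q(s_1)=0\}\,d\mathbf s$. By Cauchy–Schwarz, the square of this difference is at most
$$\sum_q2^q\frac{u^q}{q!}\int E_u[K^2]\,1\{R_q(s_1)=0\}\,d\mathbf s .$$

For $s<u$, the count $R_q(s)$ is binomial. Considering only entrants by time $s/2$ shows that its success probability satisfies
$$\vartheta\ge\tfrac12c_0s\,e^{-M-\lambda}(\lambda u/2)^q/q!.$$
A binomial$(n,\vartheta)$ count $R$ satisfies
$$P(R=0)\le\frac1{n\vartheta},\qquad E\Big[\frac{1\{R>0\}}R\Big]\le\frac2{n\vartheta}. \tag{9}$$
Together with (8), these bounds give
$$E\{\tilde r(u)-\bar r\}^2\le\frac1n\sum_qC^q\sum_{\mathbf y}\int K(\mathbf s,\mathbf y)^2\,\frac{\pi(\mathbf s,\mathbf y)}{s_1}\,d\mathbf s. \tag{10}$$

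*Step 2: separation of boxes.* Split each $K_\gamma$ according to the numbers $(d_1,\dots,d_j)$ of times in its blocks. There are fewer than $2^q$ such vectors with sum $q$, and $q\le3j$. By Cauchy–Schwarz, we may treat each vector separately in (10), at a cost of $C^j$.

The vector determines $\mathcal T=\{l:d_l=3\}$. For a fixed vector, different boxes have disjoint supports, because the first times of the $j$ groups form a tuple in the box.

Let $\pi_l$ contain the factors of $\pi$ from changes between two times in block $l$. Then
$$\pi/s_1\le2|Q_0|^{-\iota}\prod_l\pi_l .$$
Indeed, if the first block is a pair block, then $y_1=1$ and $\pi$ contains the factor $s_1$. Otherwise, use $s_1\ge|Q_0|/2$.

*Step 3: one block.* Let $K_k$ and $K_{k'}$ be kernels of the same type in a block $I$, with $k\ge k'$ and cell lengths $h\le h'$.

A pair kernel is supported within $2h$ of one end of $I$ or the other. It is bounded by $C/h$ on single times and by $C/h^2$ on pairs of times. In both cases,
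$$\sum_{\mathbf y}\int|K_kK_{k'}|\,\pi_l\le\frac C{h'}=\frac{C\,2^{-(k-k')/2}}{\sqrt{hh'}}. \tag{11}$$

For a triple kernel with $k\ge3$, the normalizing constant of $\varphi$ is at least $\log(2^{k-1}-1)\ge k/3$. Each cell belongs to at most two summands of $F_k^{\rm t}$. With $g=s_2-s_1$ and $g'=s_3-s_2$, it follows that
$$|K_k|\le C\{\Phi_k(g,g')+\Phi_k(g',g)\},\qquad \Phi_k(g,g')=\frac{1\{g\le4h\}}{kh^2(h+g')}.$$
This bound also holds for $k=2$. Here $\pi_l=gg'$, and integration over $0<g,g'<|I|$ gives
$$\iint\Phi_k(g,g')\Phi_{k'}(g,g')\,gg'\le\frac{8\log(1+2^{k'})}{kk'h'^2},\qquad
\iint\Phi_k(g,g')\Phi_{k'}(g',g)\,gg'\le\frac{32}{kk'h'^2}.$$
Integrating also over the position in $I$ yields
$$\sum_{\mathbf y}\int|K_kK_{k'}|\,\pi_l\le\frac{C|I|}{kh'^2}\le C\,2^{-(k-k')}\Big(\frac{|I|}{kh^2}\cdot\frac{|I|}{k'h'^2}\Big)^{1/2}. \tag{12}$$
Multiply (11) and (12) over the blocks, apply (6) to the retained levels, and sum over boxes and vectors. ∎

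**Lemma 5.** *Put $w_\gamma=\beta_\gamma^{2/3}v_\gamma^{1/3}$, $\rho_\gamma=(\beta_\gamma/v_\gamma)^{1/3}$ and*
$$\Theta_j(\epsilon)=\sum_{\gamma\text{ of order }j}w_\gamma\min(\rho_\gamma/\epsilon,\ \epsilon/\rho_\gamma).$$
*Only finitely many indices are retained. Moreover, uniformly in $u$:*

*(a) for $0<\epsilon\le1/2$, $\ \Theta_j(\epsilon)\le C_j\{\log(1/\epsilon)\}^{2j/3-1}$;*

*(b) for each $C'>0$ there is $C$ such that $\sum_\gamma(C')^jw_\gamma\rho_\gamma^\delta\le C\exp(C\delta^{-2/3})$ for $0<\delta\le1$.*

*Proof.* From the definitions,
$$w_\gamma=w'\prod_{l\in\mathcal T}k_l^{-1/3},\qquad \rho_\gamma=\rho'\prod_{l\in\mathcal T}k_l^{1/3}2^{-k_l},$$
where
$$w'=|Q_0|^{-\iota/3}\prod_{l\in\mathcal T}|I_l|\prod_{l\notin\mathcal T}h_l^{1/3}\prod_{l\in\mathcal E}|Q_l|^{2/3},$$
$$\rho'=|Q_0|^{\iota/3}\prod_{l\in\mathcal T}|I_l|\prod_{l\notin\mathcal T}h_l^{2/3}\prod_{l\in\mathcal E}|Q_l|^{1/3}.$$
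Since $k^{1/3}\le2^{k/2}$, we have $\rho_\gamma\le\prod_lh_l^{1/2}$. Also $h_l\le1/4$ and $\inf_j\epsilon_j>0$. Retention therefore bounds $j$ from above and each $h_l$ from below, which proves finiteness.

Fix $j$ and $\mathcal T$, with $m$ triple blocks and $m'=j-m$ pair blocks. Let $\sum'$ run over boxes and the levels of the pair blocks. We claim that
$${\sum}'w'\le\frac{C^j}{m!\,\Gamma(1+m'/3)},\qquad {\sum}'w'(\rho')^{-1/12}\le C_j. \tag{13}$$

Summing $h_l^{1/3}$ over a pair level gives at most $C|I_l|^{1/3}$. A box has volume $\prod_l|I_l|$, so
$${\sum}'w'\le C^j\int_{0<A_1<\dots<A_j<u}|Q_0|^{-\iota/3}\prod_{l\notin\mathcal T}|I_l|^{-2/3}\prod_{l\in\mathcal E}|Q_l|^{2/3}\,d\mathbf A .$$
Replace each $|I_l|$ by whichever of $|Q_{l-1}|/2$ and $|Q_l|/2$ it equals. If one $Q_l$ receives two negative powers, then $l\in\mathcal E$, and one of them cancels. Also $|Q_l|\ge A_{l+1}-A_l$. The integrand is therefore bounded by $C^j$ times a sum of at most $2^j$ products
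$$\prod_{l=0}^{j-1}(A_{l+1}-A_l)^{-\alpha_l},\qquad 0\le\alpha_l\le\tfrac23,\quad \sum_l\alpha_l\le\tfrac23m'+\tfrac13 .$$
By Dirichlet's integral and $u\le1$, each product integrates to at most
$$\frac{\prod_l\Gamma(1-\alpha_l)}{\Gamma(j+1-\sum_l\alpha_l)}\le\frac{C^j}{\Gamma(m+m'/3+2/3)}\le\frac{C^j}{m!\,\Gamma(1+m'/3)}.$$
This proves the first part of (13).

For the second part, use $\rho'\ge\prod_l|I_l|^{4/3}\prod_{l\notin\mathcal T}2^{-2k_l/3}$. The sums over pair levels still converge geometrically. Each $\alpha_l$ increases by at most $2/9$ and so remains below $1$.

For (a), let
$$\eta=\sum_{k\ge2}k^{-1/3}\,\delta_{k-(\log_2k)/3},\qquad \eta'={\sum}'w'\,\delta_{\log_2(1/\rho')}.$$
Both are measures on $[0,\infty)$, and $\eta[x,x+1]\le C(1+x)^{-1/3}$. For $a>-1$ and integers $x\ge0$,
$$\sum_{y=0}^x(1+y)^a(1+x-y)^{-1/3}\le C_a(1+x)^{a+2/3}.$$
By induction, the convolution powers satisfy $\eta^{*m}[x,x+1]\le C_j(1+x)^{2j/3-1}$ for $0\le m\le j$.

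By (13), $\eta'$ has a bounded exponential moment, so $\eta'*\eta^{*m}$ satisfies the same bound. The contribution of $\mathcal T$ to $\Theta_j(\epsilon)$ is the integral of $2^{-|x-\log_2(1/\epsilon)|}$ against this measure. This proves (a).

For (b), use $\rho'\le1$ and
$$\sum_kk^{-1/3}(k^{1/3}2^{-k})^\delta\le\sum_kk^{-1/3}2^{-k\delta/2}\le C\delta^{-2/3}.$$
There are at most $2^j$ choices of $\mathcal T$. By (13), the sum in (b) is at most
$$\sum_{m,m'\ge0}\frac{C^{m+m'}\delta^{-2m/3}}{m!\,\Gamma(1+m'/3)}\le C\exp(C\delta^{-2/3}).\qquad∎$$

We now complete the proof. We have $\beta_\gamma=w_\gamma\rho_\gamma$ and $v_\gamma=w_\gamma\rho_\gamma^{-2}$. An index is retained exactly when $\rho_\gamma\ge\epsilon_j$, and $f_\gamma=0$ almost surely when $j>J$. Lemmas 3 and 4 therefore give
$$|\bar r-r(u)|\le\sum_{j\le J}C^j\epsilon_j\Theta_j(\epsilon_j),\qquad
E\{\tilde r(u)-\bar r\}^2\le\frac1n\sum_{j\le J}C^j\epsilon_j^{-2}\Theta_j(\epsilon_j).$$

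For finite $J$ and large $n$, $W_j=(\log n)^{2j/3-1}$ for all $j\le J$. Lemma 5(a) gives $\Theta_j(\epsilon_j)\le C_jW_j$. The root mean squared error of $\tilde r(u)$ is thus
$$O\big(n^{-1/4}W_J^{3/4}\big)=O\big\{n^{-1/4}(\log n)^{(2J-3)/4}\big\}.$$

For $J=\infty$, use $\min(\rho/\epsilon,\epsilon/\rho)\le(\rho/\epsilon)^\delta$ and Lemma 5(b), with $\delta=(\log n)^{-3/5}$. For large $n$, uniformly in $j$, each of $W_j$, $W_j^{-1}$ and $\epsilon_j^{-\delta}$ is at most $\exp\{(\log n)^{2/5}\}$. The root mean squared error is then at most $n^{-1/4}\exp\{C(\log n)^{2/5}\}$. Clipping to $[0,1]$ cannot increase either error.

It remains to bound the error of $\hat S$. Let $\Lambda$ be the cumulative hazard of death, and put
$$R(s)=\#\{i:L_i<s\le X_i\},\qquad S^*(u)=\exp\Big(-\int_0^u1\{R>0\}\,d\Lambda\Big).$$
Under independent truncation and censoring, $\hat S/S^*-1$ is a mean-zero martingale with predictable variation
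$$\int_0^u\{\hat S(s-)/S^*(s)\}^2\,\frac{1\{R(s)>0\}}{R(s)}\,d\Lambda(s)$$
(Keiding and Gill, 1990; Andersen et al., 1993, Section IV.3).

Here $d\Lambda\le M\,ds$, $S^*\ge e^{-M}$ and $|S^*-S|\le\int1\{R=0\}\,d\Lambda$. By (A3), $R(s)$ is binomial with success probability at least $cs$. Hence (9) gives
$$E\{\hat S(u)-S(u)\}^2\le C\int_0^1\min\{1,(ns)^{-1}\}\,ds\le\frac{C\log n}n .$$
Finally, $|\hat p-p|\le|\hat S-S|+|\hat r-r|$. All bounds are uniform in $u$, so Minkowski's inequality gives the result for $\hat\mu(t)$ as well. ∎

### B.3 Proof for Theorem 3

Constants here may depend on $J$ and $m_0$.

*Part (i).* Use the windows of B.1 with $j=J$. Put
$$\kappa=\Big\lfloor\frac{\log_2n}{2J}\Big\rfloor,\qquad \bar\sigma=\sum_{k=0}^{\kappa-1}2^k\sigma_k .$$
By (P1), $|\bar\sigma|\le2^{\kappa+2}\nu$ and $\bar\sigma(\emptyset)=\kappa b^2/54$. The density of $\bar\sigma$ at an episode $[x,x')$ is at most $C/(x'-x)$ in absolute value.

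We show that $\|\bar\sigma\|^2\le Cq$ for any $q$ visits in a window. The visits divide it into gaps $G_0,\dots,G_q$. A result with positive visits specifies the gaps $G_m$ and $G_{m'}$, with $m<m'$, in which the episode starts and ends. Its $\nu$-mass is $|G_m||G_{m'}|$.

For fixed $m$, apply Cauchy–Schwarz on each $G_{m'}$. The total contribution over $m'>m$ is at most
$$\frac C{|G_m|}\int_{\sup G_m}^\infty\Big(\int_{G_m}\frac{dx}{x'-x}\Big)^2dx'=C\int_0^\infty\log^2(1+1/y)\,dy<\infty .$$
Summing over $m<q$ gives $Cq$. For the all-negative result, (P2) gives
$$0\le\bar\sigma[\mathbf 0]\le\sum_{m=1}^{q-1}|G_m|\cdot\#\{k\ge0:4h_k>|G_m|\}\le C\sum_{m=1}^{q-1}|G_m|^{1/2}\le C\sqrt q .$$
This proves the claim.

Now take $\sigma=cn^{-1/2}\bar\sigma^{\otimes J}$. Since $2^{\kappa J}\le n^{1/2}$, the first condition of Lemma 1 holds for small $c$. Moreover $\|\sigma\|^2\le Cc^2(\#V)^J/n$. Sampling conditional on $D^0>L^0$ multiplies the $J$th moment of $\#V$ by at most $e^M$. The second condition therefore also holds for small $c$. As $\sigma(\emptyset)\asymp n^{-1/2}(\log n)^J$, part (i) follows.

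*Part (ii).* Fix $u$. Consider the indices of order at most $J$ whose triple levels are all at most $\log_2n$. Let $\Omega$ be the sum of $w'$ over these indices. By (13), $\Omega\le C(\log n)^J$.

For each participant, draw one such index with probability $w'/\Omega$. This follows the randomized-level idea of Rhee and Glynn (2015). By the definitions in Section 2.2, $f_\gamma$ is a total weight $\omega_\gamma\le\prod_{l\in\mathcal T}2^{k_l}$ times the probability of an event determined at no more than $3j$ random times. The event is that every pair shows $01$ and every triple alternates. Schedule the visits at these random times, and record
$$1\{D\ge u\}\Big[1+(-1)^j\frac{\omega_\gamma\Omega}{w'}\,1\{\text{the event occurs}\}\Big].$$

Since $h_l\le|Q_l|$ for $l\in\mathcal E$, we have $\rho'\le w'$. Also $\beta_\gamma=w'\rho'\prod_{l\in\mathcal T}2^{-k_l}$, so $\omega_\gamma\beta_\gamma\le(w')^2$. By Lemma 3, the second moment of the recorded value is at most
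$$2+C\Omega\sum\frac{\omega_\gamma\beta_\gamma}{w'}\le2+C\Omega^2 .$$
By (3) and (13), its bias for $p(u)$ is at most $C\sum_{\gamma\text{ omitted},\,j\le J}\beta_\gamma\le C/n$.

Averaging over participants with $u=t$ proves the claim for $p(t)$. For $\mu(t)$, first draw $u$ uniformly on $(0,t)$ for each participant, and multiply the recorded value by $t$. ∎

### B.4 Proofs for Propositions 1 and 2

For Proposition 1(a), use one window and choose $k$ with $4h_k<d_0$. By (P2), $\sigma_k[\mathbf y]=0$ for every observable result. For small $c$, the populations built from $P_0$ and $P_0+c\sigma_k$ lie in $\mathcal P_J$ and have the same data distribution. By (P3), their targets differ.

For Proposition 1(b), use the windows $[0,b)$ and $[t-2b,t-b)$, with $t-3b>t_0$. Perturb $P_0$ by a small multiple of $\sigma_0\otimes\sigma_0$. Every participant has no visits in at least one window. Each factor has total mass zero, so the data distribution is unchanged. By (P3), $p_1-p_0$ is nonnegative everywhere and positive on $[t-b,t]$.

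For Proposition 2, fix $j$ and allow constants to depend on $j$ and $d$. Multiply the integrand in (7) by $\zeta(3\xi/b)\zeta(x/h)\zeta(x'/h)$, where $\zeta$ is a nonzero smooth function with values in $[0,1]$ and compact support in $(1,2)$. The mass at $\emptyset$ is still of order $h$, and the proofs of Lemmas 1 and 2 still apply.

The densities of $\sigma_k^{\otimes j}$ now have derivatives of order at most $d$ bounded by $Ch^{-d}$. When $J=\infty$, the transition-time densities of $P_0$ are constant. Thus, for $\sigma=ch^d\sigma_k^{\otimes j}$ and small $c$, both populations belong to the subclass. Lemma 2 gives
$$E\|\sigma\|^2\le Cc^2h^{2d+4j}(1+k)^j\le Cc^2h^{4j}.$$
Choose $h\asymp n^{-1/(4j)}$ and $c$ small. Lemma 1 gives a lower bound of order $h^{d+j}\asymp n^{-1/4-d/(4j)}$. Taking $j$ large proves the claim. ∎
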